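# THE DEGREE OF MONOTONICITY NEEDED FOR REGULARITY IN $R^n$

Claude

*Autonomous unpublished manuscript*

**Rockafellar conjectured that a relation on $R^n$ which is monotone of degree $n$ must be cyclically monotone. This is false. We show that degree $n$ nevertheless gives, as $n\to\infty$, the Hölder regularity enjoyed by gradients, and that the critical degree is $\sqrt n$ up to a logarithm. The relations considered are closed, and couple two probability measures having continuous positive densities on convex bodies. If such a relation is monotone of degree $k\ge2$, it is the graph of a homeomorphism. This homeomorphism is Hölder continuous up to the boundary with exponent $1-C\sqrt n\,(\log k)/k$, whenever that number is positive. For $2\le k\le c\sqrt n$, on the other hand, the best interior exponent valid for all such relations lies between $\exp(-Cn/k)$ and $\exp(-cn/k)$. The constants $c$ and $C$ are absolute.**

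A relation $G\subset R^n\times R^n$ is *monotone of degree $k$* if

$$(1.1)\qquad \sum_{i=0}^k\langle x_{i+1}-x_i,\,y_i\rangle\le0\qquad(x_{k+1}=x_0)$$

for any $k+1$ pairs $(x_i,y_i)\in G$. It is *cyclically monotone* if this holds for every $k$. Rockafellar [13] proved that the cyclically monotone relations are those contained in subdifferentials of proper convex functions, and he suggested that in $R^n$ the single degree $k=n$ might suffice. Asplund [2] showed that no finite degree does: the rotation of the plane through $\pi/(k+1)$ is monotone of degree $k$ but not of degree $k+1$.

The question behind the conjecture remains. How large must the degree be, compared with the dimension, before a relation behaves like a gradient? We answer it for Hölder regularity in the transport problem.

Let $X$ and $Y$ be compact convex sets with interior points in $R^n$, $n\ge2$. Let $\mu=f\,dx$ and $\nu=g\,dy$ be probability measures on them, with $f$ continuous and strictly positive on $X$, and $g$ likewise on $Y$. By a *transport relation* we mean a closed set $G\subset X\times Y$ carrying a probability measure $\pi$ with marginals $\mu$ and $\nu$. There is exactly one coupling whose support is cyclically monotone, and it is given by the gradient $T$ of a convex function [6], [10]. About this map the following is known.

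THEOREM (Caffarelli [7]; Collins and Tong [8]). *The map $T$ is Hölder continuous on $X$. If $f$ and $g$ are Dini continuous, it is Hölder continuous with every exponent less than $1$.*

The second assertion was obtained earlier in the plane, for constant densities, by Savin and Yu [15]. These results rest on the Monge–Ampère equation. A relation of finite degree need not be a gradient, so that equation is not available.

We show first, in §2, that a transport relation of degree $k\ge2$ is the graph of a homeomorphism. Let $\alpha(n,k)$ be the supremum of the exponents $\alpha\le1$ for which all these homeomorphisms are $\alpha$-Hölder on $X$, whatever $X,Y,f,g$ may be. Define $\alpha_0(n,k)\ge\alpha(n,k)$ in the same way, using compact subsets of the interior of $X$. Our main results, proved in §§4–6, are

$$(1.2)\qquad \alpha(n,k)\ge1-C\,\frac{\sqrt n\,\log k}{k}\qquad(k\ge2),$$

$$(1.3)\qquad \exp(-Cn/k)\le\alpha_0(n,k)\le\exp(-cn/k)\qquad(2\le k\le c\sqrt n).$$

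Thus the exponent tends to $1$ when $k/(\sqrt n\log n)\to\infty$, and in particular under Rockafellar's hypothesis $k=n$. It is exponentially small in $\sqrt n$ when $k\le c\sqrt n$. We do not locate the transition within the remaining logarithmic interval. Only the exponents are claimed to be uniform; the Hölder constants depend on the data.

Several ideas come from earlier work. The sections used below are the "extrinsic balls" of [8], and §4 contains an entropy counterpart of the monotonicity formula found there. The passage from a quasi-triangle inequality to Hölder continuity is familiar for convex functions [1], [9]. The potentials of §5 are Rockafellar's, restricted to chains of bounded length as in [3]. The anisotropic scaling in §6 is suggested by the examples of Pogorelov [11] and Wang [16].

**2. Sections.** Let $G$ be a transport relation of degree $k\ge2$. The letters $c,C$ denote positive absolute constants, which may change from line to line. Primed constants may depend on the data. They are uniform in the center introduced below, as are all terms $o(1)$.

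For a convex body $K$ and $x\in K$, let $\delta_K(x)$ be the largest $\delta\in[0,1]$ such that $x\in\delta x'+(1-\delta)K$ for every $x'\in K$. If $l$ is affine and nonnegative on $K$, then

$$(2.1)\qquad l(x)\ge\delta_K(x)\,l(x')\qquad(x,x'\in K).$$

At the centroid one has $\delta_K\ge1/(n+1)$; see [4].

LEMMA 1. *Let $\lambda$ be a probability measure on $K$ with density proportional to $e^{-w}$. Suppose that $w$ is convex with oscillation at most $N$, where $N\ge n$. Then $\lambda\{\delta_K<\eta\}\le4nN\eta$. Moreover, a slab of $\lambda$-measure at least $1/5$ has width at least $1/(80N)$ times the width of $K$ in the same direction.*

*Proof.* A homothety of ratio $1-\tau$, centered in $K$, sends $F\subset K$ to a set of measure at least
$$(1-\tau)^ne^{-\tau N}\lambda(F)\ge(1-2N\tau)\lambda(F).$$
For the first assertion take $F=K$, center at the centroid, and put $\tau=(n+1)\eta$. On the image, $\delta_K\ge\eta$.

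For the second, let the slab have width $\sigma$, and suppose $K$ has width $b>80N\sigma$. Center at a point of $K$ whose distance from the midplane of the slab is at least $b/2$. The values $\tau=2j\sigma/b$, $0\le j\le10$, give eleven nonoverlapping sets of measure at least $1/10$, which is impossible.

The relation $G$ projects onto $X$ and onto $Y$. For pairs $z=(x,y)$ and $z'=(x',y')$ in $G$, put
$$d(z,z')=\langle x-x',y-y'\rangle\ge0.$$
Choose a pair of $G$, called the *center*, translate it to the origin, and write $d(z)=\langle x,y\rangle$. The *section* of height $h>0$ is $S_h=\{z\in G: d(z)\le h\}$. The convex hulls $A_h$ and $B_h$ of its two projections are convex bodies.

Applied to the pairs $0,z,z'$, condition (1.1) reads $\langle x',y\rangle\le d(z')+d(z)$. Hence

$$(2.2)\qquad \langle x',y\rangle\le h+d(z)\quad(x'\in A_h,\ z\in G),\qquad \langle\cdot,\cdot\rangle\le2h\ \text{ on }A_h\times B_h.$$

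It follows that, for $z\in G$ and $0<s<1$,

$$(2.3)\qquad d(z)\le sh/(1-s)\quad\text{if }x\in sA_h\text{ or }y\in sB_h.$$

Call $S_h$ *$Q$-balanced*, where $Q\ge2$, if $|\langle\cdot,\cdot\rangle|\le Qh$ on $A_h\times B_h$. In that case $d(z,z')\le3Qh$ for all $z,z'\in S_h$. Applying (2.1) to $2h-\langle\cdot,\cdot\rangle$ in each variable gives a criterion:

(2.4) *If some $(x,y)\in S_h$ has $\delta_{A_h}(x)\ge\eta$ and $\delta_{B_h}(y)\ge\eta$, then $S_h$ is $2\eta^{-2}$-balanced.*

LEMMA 2. *Let $X_0\subset X$ be compact. Suppose that all sections of height at most $h_0$, centered over some neighborhood of $X_0$ in $X$, are $Q$-balanced. Then there is an $\alpha\ge c/Q^2$ such that, for every center over $X_0$ and every $z\in G$,*
$$|y|\le C'd(z)^{\alpha/(1+\alpha)},\qquad |y|\le C'|x|^\alpha .$$

*Proof.* Given $x\in X$, choose pairs $z_s=(sx,y_s)\in G$ for $0<s\le1$. The function $\varphi(s)=\langle x,y_s\rangle$ is nonnegative and nondecreasing. Put $R=3Q$ and $\theta=1/(2R)$. For small $s$, the hypothesis applied at the center $z_{\theta s}$ gives
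$$s\varphi(s)\le R\big[\theta s\,\varphi(\theta s)+(1-\theta)s\,(\varphi(s)-\varphi(\theta s))\big].$$
This says that $(R-1)\varphi(\theta s)\le(R-\tfrac32)\varphi(s)$. Define $\alpha$ by $\theta^\alpha=(R-\tfrac32)/(R-1)$, so that $\alpha\ge c/Q^2$. Iteration yields $d(z_s)\le C's^{1+\alpha}$.

Thus $A_h\supset sX$ for $h=C's^{1+\alpha}$, and $A_h$ contains a ball of radius $c's$. For small $h$ the section $S_h$ is balanced, so $|y|\le C'h^{\alpha/(1+\alpha)}$ on $B_h$. This proves the first estimate. The second follows from $d(z)\le|x||y|$.

THEOREM 1. *A transport relation of degree $2$ is the graph of a homeomorphism $T:X\to Y$, and $T$ and $T^{-1}$ are Hölder continuous with exponent $c^n$. The diameters of the sections tend uniformly to zero with the height. All sections of sufficiently small height are $C^n$-balanced.*

*Proof.* Let $\Lambda$ bound the ratio of maximum to minimum for $f$ on $A_h$ and for $g$ on $B_h$. By (2.3),
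$$\pi(S_h)\ge\mu(A_h/2)\ge2^{-n}\Lambda^{-1}\mu(A_h).$$
Take $\eta=1/(12n^22^n\Lambda^2)$. By Lemma 1 with $w=0$, the pairs with $\delta_{A_h}(x)<\eta$ carry at most a third of the mass of $S_h$. The same holds for $y$. Hence $S_h$ is $C^n\Lambda^4$-balanced, by (2.4).

Lemma 2, and its mirror image with $x$ and $y$ interchanged, show that $G$ is the graph of a homeomorphism and that the sections shrink uniformly. We may therefore take $\Lambda=2$ for all heights up to some $h_0>0$. A second use of Lemma 2 gives the exponent $c^n$.

We keep this $h_0$, and we write $d(x)$ for $d(x,Tx)$. For $z=(x,y)\in G$ and $0\le s\le1$, put
$$z_s=(sx,T(sx)),\qquad z^s=(T^{-1}(sy),sy),$$
$$\varphi(s)=\langle x,T(sx)\rangle,\qquad\psi(s)=\langle T^{-1}(sy),y\rangle .$$
Both $\varphi$ and $\psi$ increase from $0$ to $d(z)$. Hence $d(z_s)=s\varphi(s)\le s\,d(z)$, and likewise for $z^s$. In particular $sA_h\subset A_{sh}$ and $sB_h\subset B_{sh}$.

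For $t\ge1$ define
$$Z(t)=\int e^{-td}\,d\pi,\qquad \pi_t=e^{-td}\pi/Z(t),\qquad L(t)=\log\big(t^{n/2}Z(t)\big).$$
Write $E_t$ for expectation under $\pi_t$. Since $d(x)\le C'|x|$, we have $Z(t)\ge c't^{-n}$. The mass of $\pi_t$ outside a section of fixed height therefore decays exponentially as $t\to\infty$.

From $d(x/2)\le d(x)/2$ we get $E_te^{td/2}=Z(t/2)/Z(t)\le2^{n+1}$ for large $t$. Consequently,

$$(2.5)\qquad \pi_t(S_H)\ge0.99,\qquad t\,E_t[d\,1_{\{d>H\}}]\le Ce^{-n},\qquad\text{where }H=10n/t .$$

LEMMA 3. *For large $t$ one has $L(t)\le\frac12\log(f(0)g(0))+Cn$. For centers over a compact subset of the interior of $X$, one has also $L(t)\ge\frac12\log(f(0)g(0))-Cn$ for large $t$.*

*Proof.* We use two results on a convex body $A$ and its polar. There is a point $a\in A$ with $|A|\,|(A-a)^\circ|\le(C/n)^n$, by [14]. If $0$ is interior to $A$, then $|A|\,|A^\circ|\ge(c/n)^n$, by [5].

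Let $h$ be small and $A=A_h$. A pair with $x=(a+x'')/4$, $x''\in A$, lies in $S_h$ by (2.3). It satisfies $\langle a,y\rangle\ge-\langle x'',y\rangle\ge-2h$, so that $y\in4h(A-a)^\circ$. Comparing masses, we find
$$f(0)|A|\le C^ng(0)h^n|(A-a)^\circ|.$$
Therefore $\pi(S_h)^2\le f(0)g(0)(Ch/n)^n$.

For interior centers, the second projection of a small section is interior to $Y$, by invariance of domain. Every ray from $0$ leaves this projection at a point $y$ whose partner $x\in A$ satisfies $\langle x,y\rangle=h$. So the projection contains $hA^\circ$, and
$$\pi(S_h)^2\ge\mu(A/2)\,\nu(hA^\circ)\ge f(0)g(0)(ch/n)^n .$$
Now use $Z(t)=\int_0^\infty te^{-th}\pi(S_h)\,dh$ and Stirling's formula.

**3. Two consequences of degree $k$.** If $T$ were a gradient, its primitive along rays would be convex and would satisfy Fenchel's equality. Approximating integrals by sums of $k$ terms gives these facts with relative error $1/k$. We need the error $1/k^2$, and we obtain it, up to logarithms, after an averaging.

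LEMMA 4. *Let $k\ge4$ and $z\in G$. Let $H>0$ satisfy $H\ge d(z)$, and put $D=\max_sd(z_s,z^s)$. Then*
$$\int_0^1e^s\big(\varphi(s)+\psi(s)-2s\,d(z)\big)\,ds\le\frac{CH}{k^2}\log\Big(2+\frac{k^2D}{H}\Big).$$

*Proof.* Call an arc of $G$ *straight* if one of its two projections is a segment. The integral $\int\langle y,dx\rangle$ is defined along such an arc, by parts if the segment lies in $Y$. The *excess* of a straight arc from $z'$ to $z''$ is this integral minus $\langle y',x''-x'\rangle$. By monotonicity it lies between $0$ and $d(z',z'')$. By (1.1), the integral around a closed curve made of at most $k+1$ straight arcs is at most the sum of their excesses.

Write
$$d=d(z),\quad \chi=\varphi+\psi-2sd,\quad m=\lfloor k/4\rfloor,\quad a=H/k^2,\quad \ell=\log(2+D/a).$$
Join $z^s$ to $z_s$ by the arc lying over a segment of $X$, and call this arc a *rung*. Its excess is $\Gamma(s)=\int_0^1\gamma_s(\tau)\,d\tau\ge0$, where
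$$\gamma_s(\tau)=\big\langle T(T^{-1}(sy)+\tau\xi)-sy,\ \xi\big\rangle,\qquad \xi=sx-T^{-1}(sy).$$
The function $\gamma_s$ increases from $0$ to $d(z_s,z^s)$. The integral along the rung is $s^2d-s\psi(s)+\Gamma(s)$. At $s=0$ and $s=1$ the rung is a point, so $\Gamma(0)=\Gamma(1)=0$.

For $s<s'$, consider the circuit $z_s\to z_{s'}\to z^{s'}\to z^s\to z_s$, formed of two radial arcs and two rungs. The integral around it is
$$\int_s^{s'}\chi-\Gamma(s')+\Gamma(s).$$
Cut each radial arc into $m$ equal parts. These parts have total excess at most $(s'-s)(\Delta\varphi+\Delta\psi)/m$, where $\Delta$ denotes the increment over $[s,s']$.

First take $s'=1$ and leave the rung at $s$ uncut. We get $\int_s^1\chi\le2d/m$ for every $s$, and hence $\int_0^1e^s\chi\le Cd/m$. This proves the lemma when $8\ell>m$.

Suppose now that $\eta=8\ell/m\le1$. Cut each rung into $m$ parts on which $\log(\gamma_s+a)$ has equal increments. These increments are at most $\ell/m$. A part $[\tau,\tau']$ has excess, in either orientation, at most
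$$(\tau'-\tau)(\gamma_s(\tau')-\gamma_s(\tau))\le(e^{\ell/m}-1)\int_\tau^{\tau'}(\gamma_s+a).$$
The parts of the rung therefore have total excess at most $(\eta/4)(\Gamma(s)+a)$.

Let $\sigma_j=\sigma+j\eta$ for integers $j$, and let $s_j$ be the point of $[0,1]$ nearest to $\sigma_j$. Apply the circuit inequality to $[s_j,s_{j+1}]$, multiply by $e^{\sigma_j}$, and sum. The result is
$$\sum_je^{\sigma_j}\int_{s_j}^{s_{j+1}}\chi\le\sum_{0<\sigma_j<1}e^{\sigma_j}\Big[-(1-e^{-\eta})\Gamma(\sigma_j)+\frac\eta2\big(\Gamma(\sigma_j)+a\big)\Big]+\frac{C\eta d}{m}.$$
Since $1-e^{-\eta}\ge\eta/2$, the right side is at most $Ca+C\eta d/m\le CH\ell/k^2$. The average of the left side over $\sigma\in[0,\eta]$ equals $\eta^{-1}(1-e^{-\eta})\int_0^1e^s\chi$. The lemma follows.

The substitute for a convex potential is
$$W(x)=6\int_0^1(1-s)^2\langle x,T(sx)\rangle\,ds .$$

LEMMA 5. *Let $H>0$ and $K=A_H$. There is a finite convex function $u\le9H$ on $K$ such that, in the interior of $K$,*
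$$|u-W|\le\frac{CH}{k^2}\log\frac{Ck}{\delta_K}.$$

*Proof.* Put $q(s)=6(1-s)^2$ and $P(x)=-\int_0^1q'(s)\,s\,T(sx)\,ds$. For $x,x'\in K$, (2.2) and (2.3) give $\langle x',T(sx)\rangle\le H/(1-s)$. Using also (2.1), we obtain

$$(3.1)\qquad 0\le W(x)\le3H,\qquad\langle P(x),x\rangle\ge0,\qquad-\frac{6H}{\delta_K(x)}\le\langle P(x),x'\rangle\le6H .$$

We claim that, with $a=CH/k^2$ and $\xi=x'-x$,

$$(3.2)\qquad W(x')-W(x)-\langle P(x),\xi\rangle\ge-a-a\log\Big(1+\frac{\langle P(x')-P(x),\xi\rangle}{a}\Big).$$

Condition (1.1) is preserved by homotheties of the domain, by averaging translates, and by adding constants. So $T$ is a uniform limit of smooth maps of degree $k$ which vanish at $0$. It suffices to prove (3.2) for such a map, assuming $W\le4H$ on $K$.

Each derivative $M$ of the map is a linear map of degree $k$. Test (1.1) on the points $\cos(j\phi)v\pm\sin(j\phi)w$, where $\phi=2\pi/(k+1)$, and rescale $v$ and $w$. This gives Asplund's inequality
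$$|\langle v,Mw\rangle-\langle w,Mv\rangle|\le2\tan\frac{\pi}{k+1}\,\sqrt{\langle v,Mv\rangle\langle w,Mw\rangle}.$$

Let $\bar x=x+\tau\xi$, $\gamma(\tau)=\langle P(\bar x)-P(x),\xi\rangle$ and $M_s=DT(s\bar x)$. Integration by parts in $s$ gives
$$\frac{d}{d\tau}W(\bar x)-\langle P(\bar x),\xi\rangle=\int_0^1s\,q\,\big(\langle\bar x,M_s\xi\rangle-\langle\xi,M_s\bar x\rangle\big)\,ds,$$
$$\int_0^1\frac{q^2}{|q'|}\langle\bar x,M_s\bar x\rangle\,ds=\frac32W(\bar x).$$
Also $\gamma'(\tau)=\int_0^1s^2|q'|\langle\xi,M_s\xi\rangle\,ds$. By Asplund's inequality and the Cauchy–Schwarz inequality,
$$\Big|\frac{d}{d\tau}W(\bar x)-\langle P(\bar x),\xi\rangle\Big|\le2\sqrt{a\gamma'}\le\gamma+a+\frac{a\gamma'}{\gamma+a}.$$
Integrating over $0\le\tau\le1$ proves (3.2).

By (3.1), $\langle P(x')-P(x),\xi\rangle\le24H/(\delta_K(x)\delta_K(x'))$. The right side of (3.2) is therefore at least $-R(x)-R(x')$, where $R=a\log(Ck/\delta_K)$. Define
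$$u(x')=\sup_{x\in\operatorname{int}K}\{W(x)-R(x)+\langle P(x),x'-x\rangle\}.$$
This function is convex and satisfies $|u-W|\le R$. By (3.1), it is at most $9H$.

**4. High degree.** We shall show that at most scales the marginals of $\pi_t$ are nearly log-concave, and that they contract at nearly the rate $t^{-1/2}$ in every direction.

THEOREM 2. *There is an absolute constant $C$ with the following property. If a transport relation in $R^n$ is monotone of degree $k\ge2$, then $T$ and $T^{-1}$ are Hölder continuous on $X$ and $Y$ with exponent $1-C\sqrt n\,(\log k)/k$, provided this number is positive.*

*Proof.* We may assume that $\sqrt n\,(\log k)/k$ is less than a small absolute constant. Then $k$ is large, $n\le k^2$, and
$$\varepsilon^2=n(\log k)/k^2$$
is small. Throughout, $t$ is large, $H=10n/t$ and $K=A_H$. We write $KL$ for relative entropy. Distances between measures are in total variation.

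*Step 1: an entropy identity.* Let $\mu_t$ and $\nu_t$ be the marginals of $\pi_t$. For $0<s\le1$, let $\mu_t^s$ be the law of $x/s$ under $\mu_{t/s^2}$, and define $\nu_t^s$ similarly. On $X$, the density of $\mu_t^s$ is
$$p_s(x)=s^nf(sx)\exp(-t\,d(sx)/s^2)/Z(t/s^2).$$
By the continuity of $f$, uniformly in $s$,
$$KL(\mu_t|\mu_t^s)=t\,E_t[\varphi(s)/s-d]+L(t/s^2)-L(t)+o(1).$$
There is a similar formula for $\nu_t$. Put
$$J(t)=\int_0^1se^s\big[KL(\mu_t|\mu_t^s)+KL(\nu_t|\nu_t^s)\big]\,ds,$$
$$\Delta(t)=\int_0^1se^s[L(t/s^2)-L(t)]\,ds .$$
Both are finite, because $-C'-\frac n2\log t\le L(t)\le C'$. We have

$$(4.1)\qquad J(t)=t\,E_t\int_0^1e^s(\varphi+\psi-2sd)\,ds+2\Delta(t)+o(1).$$

*Step 2: a log-concave approximation.* The weight $12s(1-s)^2$ has integral $1$. The geometric mean of the $p_s$ with this weight has mass at most $1$ on $X$. It is proportional to $\bar f\,e^{-2tW}$, where $\bar f=(1+o(1))f(0)$ on $K$. Normalize it to a probability measure $\omega$. Then $KL(\mu_t|\omega)\le12J(t)$.

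Denote conditioning on $K$ by a superscript. By (2.5) and the chain rule for entropy,

$$(4.2)\qquad KL(\mu_t^K|\omega^K)\le13J(t).$$

Let $u$ be given by Lemma 5, and let $\lambda$ be the probability measure on $K$ with density proportional to $e^{-2tu}$. At the centroid $u\ge-H$, and everywhere $u\le9H$. Convexity then gives $u\ge-CnH$ on $K$. So Lemma 1 applies to $\lambda$ with $N=Cn^2$. In particular, the function $\ell=\log(Ck/\delta_K)$ satisfies $\int e^{\ell/2}d\lambda\le k^C$.

The density of $\omega^K$ with respect to $\lambda$ is proportional to $e^R$, where $|R|\le Cnk^{-2}\ell+o(1)$. Jensen's inequality gives $\int e^{|R|}d\lambda\le1+C\varepsilon^2$. It follows that

$$(4.3)\qquad \|\omega^K-\lambda\|\le C\varepsilon^2,\qquad\int e^{\ell/4}d\omega^K\le k^C .$$

Combine (4.2) and (4.3) with the inequality $\int F\,d\mu\le KL(\mu|\omega)+\log\int e^Fd\omega$. We obtain

$$(4.4)\qquad \int\ell\,d\mu_t^K\le C\,(J(t)+\log k).$$

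*Step 3: $J$ is small on average.* Let $z\in S_H$. Then $z_s$ and $z^s$ lie in $S_H$. Applying (2.1) to $2H-\langle\cdot,T(sx)\rangle$ on $K$ gives
$$\langle T^{-1}(sy),T(sx)\rangle\ge-2H/\delta_K(x).$$
Thus $D\le4H/\delta_K(x)$ in Lemma 4. By (4.4), these pairs contribute at most $Cnk^{-2}(J(t)+\log k)$ to the first term on the right of (4.1).

For $z\notin S_H$, use Lemma 4 with $d(z)$ in place of $H$. If $d(z)\le h_0$, then $D\le C^nd(z)$ by Theorem 1. By (2.5), these pairs contribute at most $Ce^{-n}(n+\log k)/k^2\le C\varepsilon^2$. The remaining pairs contribute $o(1)$.

Since $n/k^2$ is small, the term containing $J$ can be absorbed. This leaves
$$J(t)\le C\varepsilon^2+4\Delta(t)$$
for all large $t$.

From now on write $t=e^r$, and regard $J$, $L$ and $\Delta$ as functions of $r\ge r_0$. For $b>0$,
$$\int_{r_0}^{r_1}[L(r+b)-L(r)]\,dr=\int_{r_1}^{r_1+b}L-\int_{r_0}^{r_0+b}L\le C'(b+b^2).$$
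Take $b=2\log(1/s)$ and integrate against $se^s\,ds$. The result is

$$(4.5)\qquad \int_{r_0}^{r_1}J(r)\,dr\le C\varepsilon^2r_1+C'\qquad\text{for all }r_1\ge r_0 .$$

*Step 4: one change of scale.* Consider an atomless probability measure on the line whose support is an interval. Let $\sigma_q$ be the distance between its quantiles of orders $q$ and $1-q$. Define its *size* to be $10\int_{0.2}^{0.3}\log\sigma_q\,dq$.

If a second such measure is within distance $\tau$ of the first, its $\sigma_q$ is at most $\sigma_{q-\tau}$ of the first. So for $\tau\le0.05$, its size exceeds that of the first by at most $10\tau\log(\sigma_{0.15}/\sigma_{0.3})$, where the ratio refers to the first measure.

Fix a unit vector $\xi$. Let $\Sigma(r)$ be the size of the law of $\langle x,\xi\rangle$ under $\mu_t$. Let $w(r)$ be the logarithm of the width of $A_H$ in the direction $\xi$. The function $w$ is nonincreasing.

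Call $r$ *good* if $J(r)\le c_1$, where $c_1$ is a sufficiently small absolute constant. For good $r$, Pinsker's inequality with (2.5), (4.2) and (4.3) gives $\|\mu_t-\lambda\|\le0.05$.

The law of $\langle x,\xi\rangle$ under $\lambda$ has log-concave distribution and tail functions [12]. It therefore satisfies $\sigma_{0.1}\le C\sigma_{0.4}$. By Lemma 1, it also satisfies $e^{w(r)}/(Cn^2)\le\sigma_{0.4}\le\sigma_{0.1}\le e^{w(r)}$. Hence, for good $r$, the law under $\mu_t$ has $\sigma_{0.15}\le C\sigma_{0.3}$, and

$$(4.6)\qquad w(r)-C\log n\le\Sigma(r)\le w(r).$$

For any $r$, Markov's inequality provides $b\in[1,2]$ such that, with $s=e^{-b/2}$,
$$KL(\mu_t|\mu_t^s)\le CJ(r),\qquad J(r+b)\le3\int_{r+1}^{r+2}J .$$
The law of $\langle x,\xi\rangle$ under $\mu_t^s$ has size $\Sigma(r+b)+b/2$. If $r$ is good, Pinsker's inequality therefore gives

$$(4.7)\qquad \Sigma(r+b)\le\Sigma(r)-b/2+C\sqrt{J(r)} .$$

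*Step 5: iteration.* Starting from $r_0$, repeat this choice of $b$ to obtain $r_0<r_1<r_2<\cdots$. By (4.5),
$$\sum_{1\le j\le i}J(r_j)\le C\varepsilon^2r_i+C'.$$
So at most $C\varepsilon^2r_i+C'$ of these indices fail to be good, and
$$\sum_{1\le j\le i}\sqrt{J(r_j)}\le C\varepsilon r_i+C'.$$

Sum (4.7) along each maximal run of good indices, using (4.6) at both ends of the run. Between runs, use the monotonicity of $w$. We get
$$w(r_i)\le-\big(\tfrac12-\beta\big)r_i+C',\qquad \beta=C(\varepsilon+\varepsilon^2\log n)\le C\sqrt n\,(\log k)/k .$$
This is uniform in $\xi$ and in the center. Consequently
$$|x|\le C'd(z)^{1/2-\beta}\le C'(|x||y|)^{1/2-\beta}\qquad\text{on }G.$$
Thus $|x|\le C'|y|^{1-4\beta}$. Interchanging $x$ and $y$ completes the proof.

COROLLARY 1. *A transport relation in $R^n$ which is monotone of degree $n$ is Hölder continuous up to the boundary with exponent $1-C(\log n)/\sqrt n$, when this is positive.*

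COROLLARY 2. *A cyclically monotone transport relation is Hölder continuous up to the boundary with every exponent less than $1$.*

Corollary 2 is the Hölder estimate of [8], with continuity of the densities in place of the Dini condition.

**5. Low degree.** For small $k$, the same comparison of scales still bounds the balance constant of interior sections.

THEOREM 3. *If a transport relation in $R^n$ is monotone of degree $k\ge2$, then $T$ is Hölder continuous on compact subsets of the interior of $X$ with exponent $\exp(-C(n/k+\sqrt n))$.*

*Proof.* By Theorem 1 we may suppose $k\ge3$. Put $m=\lfloor(k-1)/2\rfloor$, and define
$$u(x)=\sup\sum_{i=1}^m\langle x_{i+1}-x_i,y_i\rangle\qquad(x_{m+1}=x),$$
$$v(y)=\sup\sum_{i=1}^m\langle x_i',y_{i+1}'-y_i'\rangle\qquad(y'_{m+1}=y).$$
The suprema are over pairs $z_i,z_i'\in G$. Both functions are convex and nonnegative. Applying (1.1) to the cycle $0,z_1,\dots,z_m,z,z_m',\dots,z_1'$ gives

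$$(5.1)\qquad u(x)+v(y)\le d(z)\qquad(z\in G).$$

Let $U(x)=\int_0^1\langle x,T(sx)\rangle\,ds$. The choice $x_i=ix/(m+1)$ shows that $u(x)\ge U(mx/(m+1))$.

Fix a center over a compact subset of the interior of $X$, and let $h$ be small. Choose $t\ge10n/h$ so as to maximize $L(t)-\sqrt n\log t$, and put $H=10n/t$. By Lemma 3, $1\le h/H\le e^{C\sqrt n}$. By maximality,
$$L(t/s^2)-L(t)\le2\sqrt n\log(1/s)\qquad(0<s\le1).$$

Since $2tU(x)=\int_0^1(t\,d(sx)/s^2)\,2s\,ds$, Hölder's inequality gives
$$\int_Xe^{-2tU}dx\le\exp\int_0^1\log\Big(\frac{2s^{-n}Z(t/s^2)}{f(0)}\Big)\,2s\,ds\le\frac{2e^{\sqrt n}Z(t)}{f(0)} .$$
Hence, with $M=4e^{n/m+\sqrt n}$,
$$\int_{A_H}e^{-2tu}d\mu\le MZ(t),\qquad\text{and likewise}\qquad\int_{B_H}e^{-2tv}d\nu\le MZ(t).$$

By (5.1) and convexity, $0\le2tu\le20n$ on $A_H$. Thus Lemma 1, (5.1) and the Cauchy–Schwarz inequality yield
$$\pi_t\{z\in S_H:\delta_{A_H}(x)<\eta\}\le CMn\sqrt\eta .$$
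The same bound holds for $y$. Take $\eta=c/(Mn)^2$. Then (2.5) and (2.4) show that $S_H$ is $C(Mn)^4$-balanced.

Finally, $A_h\subset(h/H)A_H$ and $B_h\subset(h/H)B_H$. So $S_h$ is $Q$-balanced with $Q=C(Mn)^4h/H\le\exp(C(n/k+\sqrt n))$. Apply Lemma 2.

**6. Sharpness.** The following example compresses one coordinate severely and spreads the compensating change of volume over the other $n-1$. Each of these then changes too slowly for a short cycle to detect it.

THEOREM 4. *There is an absolute constant $c>0$ with the following property. If $2\le k\le c\sqrt n$, there is a transport relation of degree $k$ between two cylinders in $R^n$ whose map $T$ is not Hölder continuous at an interior point with any exponent greater than $\exp(-cn/k)$.*

*Proof.* Put $N=n-1$, and
$$\alpha=\exp(-c_1N/k),\qquad\beta=1+\alpha+(1-\alpha)/N .$$
We shall choose small absolute constants in the order $c_0$, $c_1$, and then the constant of the theorem. The last choice makes $k^2/N$ and $\alpha k^2$ as small as we please. The symbol $\asymp$ denotes comparability within absolute factors.

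In this proof $x\in[-1,1]$ is a scalar. For $0\le a\le1$, define
$$p(x,a)=x\Big(\frac{1+a}{|x|+a}\Big)^{1-\alpha},\qquad m(x,a)=\frac{\partial p}{\partial x}=(1+a)^{1-\alpha}\,\frac{\alpha|x|+a}{(|x|+a)^{2-\alpha}},$$
with $p(0,0)=0$. Define also
$$M(x,a)=\int_0^1m(x,\sigma^{2/\beta}a)\,d(\sigma^N),\qquad\kappa(x,a)=\Big(\frac{M(x,a)}{M(x,1)}\Big)^{1/N}.$$
For $v$ in the unit ball $B$ of $R^N$, and with $a=|v|^{2/\beta}$, let $T$ send
$$(x,\ \kappa(x,a)\,v)\longmapsto(p(x,a)/N,\ v).$$
The second component on the left is understood to be $0$ when $v=0$.

The function $p(\cdot,a)$ increases from $-1$ to $1$. Also,
$$|\kappa v|^NM(x,1)=\int_0^{|v|}m(x,\rho^{2/\beta})\,d(\rho^N).$$
So $T$ is a homeomorphism of $[-1,1]\times B$ onto $[-1/N,1/N]\times B$. The measure $m\,dx\,dv$ is sent by the source parametrization to the measure with density $M(x,1)$, which is continuous and positive. It is sent by the target parametrization to a multiple of Lebesgue measure. The graph of $T$ is therefore a transport relation.

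On the axis, $T(x,0)=(|x|^\alpha\operatorname{sign}x/N,\,0)$. It remains only to verify (1.1).

Write $q=|x|+a$. Differentiation gives $|a\,\partial_a\log m|\le4$ and $|\partial_x\log m|\le3/q$. Hence $M\asymp m$, and

$$(6.1)\qquad \kappa\asymp m^{1/N},\qquad|a\,\partial_a\log\kappa|\le4/N,\qquad|\partial_x\log\kappa|\le C/(Nq).$$

Moreover $|p|$ decreases in $a$, and

$$(6.2)\qquad |p(x,a')-p(x,a)|\le C(a-a')\,q^{\alpha-1}\qquad(0\le a'\le a).$$

If $|x|\ge a$ or $a'\ge a/2$, this follows from $|\partial_ap|\le2(|x|+a)^{\alpha-1}$. Otherwise it follows from $|p|\le|x|^\alpha$.

Take a cycle of $k+1$ parameters $(x_i,v_i)$. Let $a_i=|v_i|^{2/\beta}$, $p_i=p(x_i,a_i)$ and $\kappa_i=\kappa(x_i,a_i)$. The sum in (1.1) equals $I_1/N+I_2$, where
$$I_1=\sum(x_{i+1}-x_i)\,p_i,\qquad I_2=\sum\kappa_i\langle v_i,v_{i-1}-v_i\rangle .$$
Let $r=\max|v_i|$. If $r=0$, the sum is nonpositive because $p(\cdot,0)$ is increasing. Otherwise put
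$$a=r^{2/\beta},\quad q_i=|x_i|+a,\quad b=r^{-1}\sum|v_{i+1}-v_i|,\quad\ell=\log\frac{\max q_i}{\min q_i},$$
$$\bar\kappa=\max\kappa(x_i,a),\qquad E=\bar\kappa r^2 .$$
By (6.1) and the choice of $\beta$,

$$(6.3)\qquad c\,a^{1+\alpha}(q_i/a)^{-2/N}\le E\le Ca^{1+\alpha}\qquad\text{for every }i.$$

By (6.1) again, $|\kappa_i-\kappa(x_i,a)|\,|v_i|\le C\bar\kappa(r-|v_i|)/N$ and $\bar\kappa-\kappa(x_i,a)\le C\bar\kappa\ell/N$. Here $r-|v_i|\le br$. If each $\kappa_i$ is replaced by $\bar\kappa$, then $I_2$ becomes $-\frac12\bar\kappa\sum|v_{i+1}-v_i|^2$. Consequently,

$$(6.4)\qquad I_2\le E\Big[-\frac{b^2}{2(k+1)}+\frac{Cb(b+\ell)}N\Big]\le E\Big[-\frac{b^2}{8k}+\frac{Ck\ell^2}{N^2}\Big].$$

*Case 1: $b\le c_0$, or $\min q_i\ge a/(c_0\alpha)$.* Put
$$\xi_i=|x_{i+1}-x_i|/q_i,\qquad P_i=(\alpha|x_i|+a)\,q_i^\alpha .$$
Note that $P_i\ge\max(a,\alpha q_i)\,q_i^\alpha\ge cE$. Within distance $q_i/2$ of $x_i$ we have $m(\cdot,a)\asymp P_i/q_i^2$. Therefore
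$$\sum(x_{i+1}-x_i)\,p(x_i,a)=-\sum D_i,$$
where
$$D_i=\int_{x_i}^{x_{i+1}}(x_{i+1}-x)\,m(x,a)\,dx\ge cP_i\min(\xi_i,\xi_i^2).$$

By (6.2), replacing $p(x_i,a)$ by $p_i$ changes the $i$th term by at most $C\min(1,b)\,\xi_i\,aq_i^\alpha$. Under either hypothesis of this case, that is at most $Cc_0\xi_iP_i$. For small $c_0$, it is thus at most $D_i/2$ when $\xi_i\ge1$. When $\xi_i\le1$, it is at most $D_i/2+Cb^2(aq_i^\alpha)^2/P_i$. With $R_i=q_i/a$, (6.3) gives
$$\frac{(aq_i^\alpha)^2}{P_i}\le CE\,\frac{R_i^{\alpha+2/N}}{\max(1,\alpha R_i)}\le CE\,\alpha^{-\alpha-2/N}\le CE .$$

Since $\ell\le\sum\log(1+\xi_i)$, we have $\sum\min(\xi_i,\xi_i^2)\ge\ell^2/(k+1)$. Hence
$$I_1\le E\,(-c\ell^2/k+Ckb^2).$$
Together with (6.4), this gives $I_1/N+I_2\le0$ when $k^2/N$ is small.

*Case 2: $b>c_0$ and $\min q_i<a/(c_0\alpha)$.* Let $q^*=\max q_i$ and $R=q^*/a$, so that $\ell\le\log R$. Since $p_i$ has the sign of $x_i$,
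$$I_1\le\sum(|x_{i+1}|-|x_i|)\,|p_i| .$$
By (6.2), $0\le|x_i|^\alpha-|p_i|\le Caq_i^{\alpha-1}$. Replacing $|p_i|$ by $|x_i|^\alpha$ therefore lowers each term by at most $Ca(q^*)^\alpha$. The function $x^\alpha$ has derivative at least $\alpha(q^*)^{\alpha-1}$ on $(0,q^*]$. It follows that

$$(6.5)\qquad I_1\le Cka(q^*)^\alpha-\alpha(q^*)^{\alpha-1}(q^*-\min q_i)^2/k .$$

If $R\le\alpha^{-3}$, then $a(q^*)^\alpha\le CE$ by (6.3), and $\ell\le3c_1N/k$. Thus
$$I_1/N+I_2\le E\Big[\frac{Ck}N-\frac{c_0^2}{8k}+\frac{Cc_1^2}{k}\Big].$$
This is negative when $c_1$ and $k^2/N$ are small.

If $R>\alpha^{-3}$, then $\min q_i\le q^*/2$. Now (6.3), (6.4) and (6.5) give
$$I_1/N+I_2\le\frac{a(q^*)^\alpha}{N}\Big[Ck(1+\log^2R)-\frac{\alpha R}{4k}\Big].$$
Here $\alpha R\ge R^{1/3}/\alpha$ and $\alpha k^2$ is small, so this too is negative. The proof is complete.

Theorems 3 and 4 together give (1.3).

REMARK. The theorems apply to finite matchings. Suppose that pairs of point sets in $X$ and $Y$ have empirical measures tending to $\mu$ and $\nu$. Match them so that no exchange among $k+1$ pairs lowers the sum of squared distances, where $k\ge2$. Every Hausdorff limit of these matchings is then a transport relation of degree $k$. It is therefore the graph of a homeomorphism with the regularity stated in Theorems 1–3.

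REFERENCES

1. H. Aimar, L. Forzani and R. Toledano, *Balls and quasi-metrics: a space of homogeneous type modeling the real analysis related to the Monge–Ampère equation*, J. Fourier Anal. Appl. **4** (1998), 377–381.
2. E. Asplund, *A monotone convergence theorem for sequences of nonlinear mappings*, Proc. Sympos. Pure Math. **18**, Part 1 (1970), 1–9.
3. S. Bartz, H. H. Bauschke, J. M. Borwein, S. Reich and X. Wang, *Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative*, Nonlinear Anal. **66** (2007), 1198–1223.
4. T. Bonnesen and W. Fenchel, *Theorie der konvexen Körper* (Springer, Berlin, 1934).
5. J. Bourgain and V. D. Milman, *New volume ratio properties for convex symmetric bodies in $R^n$*, Invent. Math. **88** (1987), 319–340.
6. Y. Brenier, *Polar factorization and monotone rearrangement of vector-valued functions*, Comm. Pure Appl. Math. **44** (1991), 375–417.
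7. L. A. Caffarelli, *Boundary regularity of maps with convex potentials*, Comm. Pure Appl. Math. **45** (1992), 1141–1151.
8. T. C. Collins and F. Tong, *Boundary regularity of optimal transport maps on convex domains*, arXiv:2507.05395.
9. L. Forzani and D. Maldonado, *Properties of the solutions to the Monge–Ampère equation*, Nonlinear Anal. **57** (2004), 815–829.
10. R. J. McCann, *Existence and uniqueness of monotone measure-preserving maps*, Duke Math. J. **80** (1995), 309–323.
11. A. V. Pogorelov, *The Minkowski Multidimensional Problem* (Winston, Washington, 1978).
12. A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged) **34** (1973), 335–343.
13. R. T. Rockafellar, *Characterization of the subdifferentials of convex functions*, Pacific J. Math. **17** (1966), 497–510.
14. L. A. Santaló, *Un invariante afín para los cuerpos convexos del espacio de $n$ dimensiones*, Portugal. Math. **8** (1949), 155–161.
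15. O. Savin and H. Yu, *Regularity of optimal transport between planar convex domains*, Duke Math. J. **169** (2020), 1305–1327.
16. X.-J. Wang, *Some counterexamples to the regularity of Monge–Ampère equations*, Proc. Amer. Math. Soc. **123** (1995), 841–845.
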